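# Exchangeable partitions with finite memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** We list all exchangeable partitions of $\mathbb N$ whose number of blocks is a Markov chain, which answers a question of Nacu, and solve the analogous problem for constrained exchangeable partitions. Among exchangeable partitions with infinitely many non-singleton blocks we then characterise those whose block count has finite memory, a class that includes all hidden Markov block counts. Given its growth rate, such a partition is an extreme Gibbs partition reweighted by a polynomial in regularised power sums of the frequencies.

## 1 Introduction

Let $\Pi=(B_1,B_2,\ldots)$ be a random partition of $\mathbb N$, with blocks listed by their least elements, and let $\Pi_n$ be its restriction to $[n]$. The partition is *partially exchangeable* if the probability of each value of $\Pi_n$ is a function $p(\lambda)$ of the block sizes $\lambda=(\lambda_1,\ldots,\lambda_k)$. It is *exchangeable* if $p$ is also symmetric [10, 12]. Let $K_n$ be the number of blocks of $\Pi_n$. In species sampling $K=(K_n)$ is the accumulation curve. Its jump times make up the *formation sequence*.

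Nacu [8] proved that the law of $K$ determines that of $\Pi$, and that among exchangeable partitions only Ewens' have independent increments of $K$. He asked for a description of all partitions for which $K$ is a Markov chain. Gnedin [4] extended the first result to constrained exchangeable partitions. The standard Markovian examples are the *Gibbs partitions*,

$$p(\lambda)=V_{n,k}\prod_{j=1}^kW_{\lambda_j},\qquad n=\lambda_1+\dots+\lambda_k. \tag{1}$$

Gnedin and Pitman [5] showed that one can take $W_j=(1-\alpha)_{j-1}$ for some *type* $\alpha<1$, or $W_j=1$ (type $-\infty$), and they found the extreme partitions of each type. Known characterisations of (1) use more than the process $K$. De Blasi et al. [2] require that the probability of a new block, given all of $\Pi_n$, depend only on $n$ and $K_n$; see also [1]. Griffiths and Spanò [6] require a conditional neutrality property of the limit frequencies.

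We place the Markov property at the bottom of a hierarchy, using a rank from the theory of hidden Markov chains [3, 7].

**Definition 1.** For $1\le k\le n$ form a matrix whose rows are indexed by the paths $(K_1,\ldots,K_n)$ ending at $k$, and whose columns are indexed by their finite continuations. Each entry is the probability of the concatenated path. Let $r(n,k)$ be the rank of this matrix. The *memory* of $\Pi$ is $r=\sup_{n,k}r(n,k)$.

Thus $K$ is Markov if and only if $r=1$; chains are allowed to be time-inhomogeneous throughout. If $(K_n,Y_n)$ is Markov for some hidden variables $Y_n$ with at most $m$ values each, then conditioning on $Y_n$ gives $r\le m$.

For an illustration, sample from a Dirichlet process whose base measure has diffuse mass $\gamma$ and one atom of mass $b$. A new species appears with probability $(\gamma+b)/(\gamma+b+n)$ until the atom has been drawn, and with probability $\gamma/(\gamma+b+n)$ afterwards. One hidden bit restores the Markov property, so $r\le2$.

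In what follows we identify $r(n,k)$ with the Hilbert function of a differential algebra. This settles Nacu's question for exchangeable partitions of $\mathbb N$: besides the Gibbs partitions there are exactly two degenerate families (Theorem 3). Our main result, Theorem 11, determines all exchangeable partitions of finite memory that have infinitely many non-singleton blocks almost surely. For them $K_n$ grows like $n^\alpha$ or like $\log n$ (the case $\alpha=0$), with at most $r$ possible values of $\alpha$. Given the growth rate, the law is an extreme Gibbs law multiplied by a polynomial in regularised sums $\sum_jP_j^\beta\log^lP_j$, where $P_j$ are the frequencies and $\operatorname{Re}\beta>\alpha/2$. Theorem 12 solves the Markov problem for partially and constrained exchangeable partitions. Partitions of a fixed finite set are not considered.

## 2 The algebra of a partition

Until Section 7 the partition $\Pi$ is exchangeable. Let $\mathcal A=\mathbb C[w_1,w_2,\ldots]$. Let $\mathcal A_{n,k}$ be the span of the monomials $w_\lambda=w_{\lambda_1}\cdots w_{\lambda_k}$ with $\lambda_1+\dots+\lambda_k=n$; its elements are called *homogeneous*. Let $\partial$ be the derivation with $\partial w_j=w_{j+1}$. We regard $p$ as a linear functional, with $p(w_\lambda)=p(\lambda)$ and $p(1)=1$. Consistency of the $\Pi_n$ reads

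$$p\big((\partial+w_1)f\big)=p(f).$$

Let $\mathcal U$ be the algebra of operators generated by $\partial$ and multiplication by $w_1$. It contains multiplication by every $w_j$, because $[\partial,w_j]=w_{j+1}$. Put

$$I_{n,k}=\{f\in\mathcal A_{n,k}:\ p(Lf)=0\text{ for all }L\in\mathcal U\},\qquad I=\bigoplus I_{n,k},\qquad \mathcal B=\mathcal A/I.$$

Then $I$ is the largest homogeneous $\partial$-stable ideal on which $p$ vanishes. By positivity, $w_\lambda\in I$ if and only if $p(\lambda)=0$.

**Proposition 2.** *We have $r(n,k)=\dim\mathcal B_{n,k}$.*

*Proof.* Encode a path of $K$ by a word in $\mathcal U$, read from right to left, with $w_1$ for a new block and $\partial$ for a repetition. Applied to $1$, the word $L$ gives the sum of the monomials of all set partitions with that path. So the matrix in Definition 1 has entries $p(L'L1)$, where $L'$ encodes the continuation. Since $\mathcal U1=\mathcal A$, the elements $L1$ indexing the rows span $\mathcal A_{n,k}$. The functionals $f\mapsto p(L'f)$ have common kernel $I_{n,k}$. ∎

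## 3 Markovian block counts

**Theorem 3.** *For an exchangeable partition of $\mathbb N$, the sequence $K$ is a Markov chain if and only if one of the following holds:*

1. *$\Pi$ is a Gibbs partition;*
2. *almost surely $\Pi$ has at most one non-singleton block;*
3. *almost surely $\Pi$ either has at most two blocks or consists of singletons.*

*Proof.* In each case $p(\lambda,1)/p(\lambda)$ depends only on $(n,k)$ whenever $p(\lambda)>0$, so $K$ is Markov.

Conversely, let $r=1$. If $p(2,2)=0$ we are in case 2, and if $p(2,1,1)=0$ we are in case 3. Otherwise $p(i,j)>0$ and $p(i,1,1)>0$ for all $i,j$, since non-singleton blocks have positive frequencies [12]. By Proposition 2, in $\mathcal B$ we have

$$w_iw_j=F(i,j)\,w_1w_{i+j-1},\qquad F(i,j)>0,\quad F(1,j)=1.$$

Reduce $w_2w_iw_j$ in two ways to a multiple of the nonzero element $w_1^2w_{i+j}$. This gives

$$F(2,i)F(i+1,j)=F(i,j)F(2,i+j-1).$$

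Set $W_1=1$ and $W_{j+1}=W_j/F(2,j)$. Induction on $i$ yields $F(i,j)=W_iW_j/W_{i+j-1}$. Hence

$$w_\lambda=\frac{\prod_jW_{\lambda_j}}{W_{n-k+1}}\,w_1^{k-1}w_{n-k+1},$$

and applying $p$ gives (1). ∎

In particular, the Markov property of $K$ implies the seemingly stronger predictive condition of [2].

## 4 A product formula

In Sections 4–6 we assume

$$\Pi\text{ has infinitely many non-singleton blocks almost surely.}\tag{$*$}$$

Let $P_k$ be the frequency of $B_k$, and put

$$S_k=P_1+\dots+P_k,\quad H_k=1-S_k,\quad M_k=H_1\cdots H_{k-1},\quad \mathcal F_k=\sigma(S_k,S_{k+1},\ldots).$$

By $(*)$ all $H_k$ are positive. Given the frequencies and $K_n=k$, the next element joins $B_j$, $j\le k$, with probability $P_j$, and starts a new block with probability $H_k$ [10]. For $f=w_\lambda\in\mathcal A_{n,k}$ define

$$Z_f=\mathbb E\Big[M_k\prod_{j\le k}P_j^{\lambda_j-1}\,\Big|\,\mathcal F_k\Big].$$

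For the word $L=\partial^{m_l}w_1\cdots\partial^{m_1}w_1\partial^{m_0}$ the sequential rule gives

$$p(Lf)=\mathbb E\Big[Z_f\,S_k^{m_0}\prod_{i=1}^lH_{k+i-1}S_{k+i}^{m_i}\Big].\tag{2}$$

These moments determine $Z_f$. So $Z_f$ does not depend on the order of the parts, it extends linearly to $\mathcal A_{n,k}$, and $Z_f=0$ exactly when $f\in I$. For a composition $\nu$ with $l$ parts,

$$Z_{(\partial^if)w_\nu}=\mathbb E\Big[S_k^iZ_f\,H_k\cdots H_{k+l-1}\prod_{j\le l}P_{k+j}^{\nu_j-1}\,\Big|\,\mathcal F_{k+l}\Big].\tag{3}$$

Call a set of positive integers *thin* if the sum of their reciprocals is finite. By Blaschke's condition, a nonzero bounded analytic function on a right half-plane has a thin set of integer zeros. For homogeneous $g\in\mathcal A_{n,k}$ and $L\in\mathcal U$, formulas (2) and (3) give

$$p\big(L(gw_b)\big)=\mathbb E\big[XP_{k+1}^{\,b-1}\big],\tag{4}$$

where $X$ is bounded and does not depend on $b$. The right side is bounded and analytic for $\operatorname{Re}b>1$.

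**Lemma 4.** *If $g\in\mathcal B$ is homogeneous and nonzero, then $\{b:gw_b=0\}$ is thin.*

*Proof.* Otherwise (4) shows that $g$ lies in the annihilator $\mathcal N$ of $w_2,w_3,\ldots$ in $\mathcal B$. This is a homogeneous $\partial$-stable ideal, and $\partial$ commutes with $w_1$ on it. So for $f\in\mathcal N$,

$$p(f)=p\big((\partial+w_1)^Nf\big)=p\Big(\sum_i\binom Niw_1^{N-i}\partial^if\Big).$$

Evaluated at a monomial $w_\lambda$, the last expression is the probability that $\Pi_n$ takes a given value and all later blocks of $\Pi_{n+N}$ are singletons. By $(*)$ this tends to $0$. By linearity $p$ vanishes on $\mathcal N$, and the maximality of $I$ gives $\mathcal N=0$. ∎

**Proposition 5.** *If $r<\infty$, then $w_1w_2$ is not a zero divisor in $\mathcal B$.*

*Proof.* We first show that for every homogeneous $g\neq0$ and every $j_0$,

$$\text{there is }j\ge j_0\text{ such that }gw_j^N\ne0\text{ for all }N.\tag{5}$$

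By (4), the functions $n\mapsto p(L(w_jw_{n-j}))$ extend to bounded analytic functions on half-planes. Arrange them in a matrix with rows $j\ge j_0$ and columns $L\in\mathcal U$. Minors of order greater than $r$ vanish at all large integers, hence identically. Let $J$ be the set of rows of a nonzero minor of the largest order. For each $i\ge j_0$, and all $n$ outside a thin set, $w_iw_{n-i}$ is then a linear combination in $\mathcal B$ of the $w_jw_{n-j}$, $j\in J$.

If $gw_j=0$ for all $j\in J$, Lemma 4 gives first $gw_i=0$ for all $i\ge j_0$, and then $g=0$. So $gw_j\ne0$ for some $j\in J$. Iterate this step. Some element of the finite set $J$ is used infinitely often, which proves (5).

Now suppose that $gw_1w_2=0$ with $g\ne0$ homogeneous, and take $j\ge j_0\ge2$ as in (5). There is a prime ideal $\mathfrak p$ that contains the annihilator of $g$ but not $w_j$. The set $\{f:\partial^if\in\mathfrak p\text{ for all }i\ge0\}$ is prime, being the kernel of the Taylor homomorphism into $(\mathcal B/\mathfrak p)[[t]]$. Its homogeneous elements generate a $\partial$-stable prime ideal $\mathfrak q\subset\mathfrak p$.

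The homogeneous components of the domain $\mathcal B/\mathfrak q$ have dimension at most one. Indeed, if $f,h$ were independent and of the same bidegree, the $r+1$ elements $f^ih^{r-i}$ would be independent, because binary forms split over $\mathbb C$.

If no $w_i$ lay in $\mathfrak q$, then $w_j^3$ would be a multiple of $w_1w_2w_{3j-3}$ modulo $\mathfrak q$. This is impossible, since $w_1w_2\in\mathfrak p$ and $w_j\notin\mathfrak p$. By $\partial$-stability there is therefore $m\ge j$ such that $w_i\in\mathfrak q$ exactly for $i>m$.

Increasing $j_0$ repeatedly, we obtain primes $\mathfrak q_0,\ldots,\mathfrak q_r$ with thresholds $m_0<\dots<m_r$. For $N\ge m_r$ consider the monomials

$$w_{m_i}\,w_2^{N-m_i+1}\,w_1^{m_i-2}\in\mathcal B_{2N,N},\qquad 0\le i\le r.$$

The $i$th is nonzero modulo $\mathfrak q_i$ and zero modulo $\mathfrak q_0,\ldots,\mathfrak q_{i-1}$. They are thus independent, contrary to $\dim\mathcal B_{2N,N}\le r$. ∎

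So for $r<\infty$ the algebra $\mathcal B$ embeds in its localisation $\mathcal B'$ at $w_1w_2$. Put

$$y=w_1,\qquad u=w_2/w_1,\qquad R=\mathcal B'_{0,0}.$$

Then $\mathcal B'=R[y^{\pm1},u^{\pm1}]$. The algebra $R$ is the increasing union of the spaces $(w_1w_2)^{-N}\mathcal B_{3N,2N}$, so $1\le\dim R\le r$. It carries the derivation $\delta=u^{-1}\partial$ and contains $c=u^{-2}\partial u$. Writing $w_j=W_j\,yu^{j-1}$ with $W_j\in R$, we obtain

$$p(\lambda)=V_{n,k}\Big(\prod_jW_{\lambda_j}\Big),\qquad W_1=1,\quad W_{j+1}=\big(1+(j-1)c+\delta\big)W_j,\tag{6}$$

with linear functionals $V_{n,k}$ on $R$. This is the Gibbs formula with weights in a finite-dimensional algebra.

**Corollary 6.** *Under $(*)$, if $K$ is Markov of some finite order, or if the formation sequence is a Markov chain, then $\Pi$ is a Gibbs partition.*

*Proof.* If $K$ has order $m$, then $r<\infty$, and the rows of paths ending with $m$ new blocks are proportional. So $\dim w_1^m\mathcal B_{n,k}\le1$, and Proposition 5 gives $r=1$.

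If the formation sequence is Markov, then $\dim w_1\mathcal B_{n,k}\le1$. No monomial vanishes in $\mathcal B$, so for homogeneous $f$ the equation $w_1^2f=0$ implies $w_1f=0$. Since $w_1f=0$ implies $w_1^2\partial f=0$, the annihilator of $w_1$ is $\partial$-stable. It therefore annihilates every $w_j$, and is zero by Lemma 4. Again $r=1$.

In both cases Theorem 3 applies, and $(*)$ excludes its cases 2 and 3. ∎

## 5 The frequencies

We now find which of the formulas (6) define probability laws. Let $P_1^\downarrow\ge P_2^\downarrow\ge\cdots$ be the ranked frequencies. We say that $\Pi$ has *index* $\alpha\in[0,1)$ and *diversity* $\gamma\in(0,\infty)$ if

$$j\,(P_j^\downarrow)^\alpha\to\gamma\quad(\alpha>0),\qquad\qquad j/|\log P_j^\downarrow|\to\gamma\quad(\alpha=0).$$

Both quantities are measurable with respect to $\mathcal F_\infty=\bigcap_k\mathcal F_k$.

Let $\mathbb Q_{0,\gamma}$ be the Ewens law with parameter $\gamma$. For $0<\alpha<1$ let $\mathbb Q_{\alpha,\gamma}$ be the law whose frequencies are the points of a Poisson process of intensity $\alpha\gamma x^{-1-\alpha}dx$, conditioned to sum to one. We use three known facts.

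**(Q1)** The Gibbs partitions of type $\alpha\in[0,1)$ form a simplex whose extreme points are the $\mathbb Q_{\alpha,\gamma}$, the one-block partition and the singleton partition. For $-\infty\le\alpha<0$ the extreme points have finitely many blocks or only singletons [5, Theorem 12].

**(Q2)** Under $\mathbb Q_{\alpha,\gamma}$ the vector $(P_1,\ldots,P_k)$ has density $g_k(H_k)M_k^{-1}\prod_jP_j^{-\alpha}$, with $g_k>0$ on $(0,1)$. Given this vector, $(P_{k+j}/H_k)_{j\ge1}$ has law $\mathbb Q_{\alpha,\gamma H_k^{-\alpha}}$ [9, 11].

**(Q3)** Under $\mathbb Q_{\alpha,\gamma}$ the frequencies sum to one, the index is $\alpha$ and the diversity is $\gamma$. Almost surely $K_n\sim\Gamma(1-\alpha)\gamma n^\alpha$ if $\alpha>0$, and $K_n\sim\gamma\log n$ if $\alpha=0$ [12].

We also use the following observation.

**(T)** Conditioning on an event or random variable measurable with respect to $\mathcal F_\infty$ produces an exchangeable partition whose ideal contains $I$.

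Indeed, the new probability function is the conditional expectation of $Z_{w_\lambda}$, which is symmetric and vanishes on $I$. By (T) and (Q1), $\mathcal F_\infty$ is trivial under $\mathbb Q_{\alpha,\gamma}$.

A *quasi-polynomial* is a finite linear combination of functions $x^\beta\log^lx$ on $(0,\infty)$, with $\beta\in\mathbb C$ and integer $l\ge0$. Let $\Delta_k=\{\theta\in[0,1]^k:\sum\theta_j=1\}$.

**Lemma 7.** *Let $\omega$ be a quasi-polynomial with values in a finite-dimensional commutative algebra, and let $\tau$ be a finite complex measure on $\Delta_k$. Suppose that for some linear functionals $\ell_D$*

$$\int\prod_j\theta_j^{m_j}\,d\tau=\ell_{D}\Big(\prod_j\int_0^\infty x^{m_j-1}e^{-x}\omega(x)\,dx\Big),\qquad D=\sum_jm_j,$$

*whenever all $m_j$ are at least $m_0$. Then in the interior of $\Delta_k$ the measure $\tau$ has a density in the span $\mathcal E$ of the functions $\theta\mapsto\ell\big(\prod_j\omega(s\theta_j)/\theta_j\big)$, where $s>0$ and $\ell$ is linear.*

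*Proof.* Increase $m_0$ so that all integrals converge absolutely. The space $\mathcal E$ has finite dimension. Substituting $x=s\theta$, we find for each $D$ a function $h\in\mathcal E$ with the same moments as $\tau$ of total order $D$ and with all $m_j\ge m_0$. Since $\sum\theta_j=1$, such moments of lower order agree as well. The suitable $h$ thus form a decreasing sequence of nonempty affine subspaces of $\mathcal E$, which has a common point $h$. The measures $\prod\theta_j^{m_0}\,d\tau$ and $\prod\theta_j^{m_0}h\,d\theta$ have the same moments, so they coincide. ∎

For the rest of the section let $r<\infty$. The algebra $R$ is a product of local algebras. Each factor and each maximal ideal is $\delta$-stable, because in characteristic zero a derivation kills idempotents and preserves nilpotency. For a maximal ideal $\mathfrak m$, write $\bar f\in\mathbb C$ for the residue of $f\in R$. By (6),

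$$\overline W_{m+1}=\prod_{0\le i<m}(1+i\bar c).$$

**Proposition 8.** *For each $\mathfrak m$ we have $\bar c\neq0$. With $a=1/\bar c$, the number $\alpha=1-\operatorname{Re}a$ lies in $[0,1)$. Moreover, for some $k\ge1$ there is a law $\mathbb P'$, with an $\mathcal F_k$-measurable density with respect to $\mathbb P$, under which the conditional law of $(P_{k+j}/H_k)_{j\ge1}$ given $H_k$ is a mixture of the $\mathbb Q_{\alpha,\gamma}$.*

*Proof.* Some nonzero element of $R$ annihilates $\mathfrak m$. Clearing denominators, we get $0\ne g\in\mathcal B_{n,k}$, $k\ge1$, with $g\mathfrak m=0$. Then $(\partial^ig)\mathfrak m=0$ for all $i$.

Fix $l\ge2$. Put $x=(P_{k+1},\ldots,P_{k+l})$, $s=\sum x_j$ and $\mathcal G=\sigma(S_k)\vee\mathcal F_{k+l}$. On $\{s>0\}$ define a random complex measure on $\Delta_l$ by

$$\tau(\cdot)=\mathbb E\big[Z_gH_k\cdots H_{k+l-1}\,1(x/s\in\cdot)\mid\mathcal G\big].$$

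Let $\mathcal W$ be the linear functional on polynomials with $\mathcal W(\prod x_j^{m_j})=\prod\overline W_{m_j+1}$. A homogeneous polynomial $f(x)$ with $\mathcal W(f)=0$ corresponds to an element of $\mathfrak m\mathcal B'$, which annihilates every $\partial^ig$. Formula (3), taken for all $i$, then gives $\int f\,d\tau=0$ almost surely. Hence

$$\int\prod_j\theta_j^{m_j}\,d\tau=\ell_D\prod_j\overline W_{m_j+1},\qquad D=\sum_jm_j,\tag{7}$$

with random scalars $\ell_D$.

Suppose that $\bar c\neq0$ and $\operatorname{Re}a\le0$. Since $\overline W_{m+1}=\bar c^{\,m}(a)_m$, Lemma 7 applies with $\omega(x)=x^a/\Gamma(a)$. In the interior of the simplex $\tau$ is then a multiple of the non-integrable function $\prod\theta_j^{a-1}$, so it vanishes there. For $l=2$ this gives $gw_iw_j=0$ for all $i,j\ge2$, contrary to Lemma 4.

Thus $\bar c=0$ or $\operatorname{Re}a>0$. From (7) and $\sum\theta_j=1$ we get $\ell_D=(l+D\bar c)\ell_{D+1}$. So $\tau$ is $\ell_0$ times a fixed measure. This measure is the point mass at the centre if $\bar c=0$, and the symmetric Dirichlet measure with complex parameter $a$ otherwise.

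Now pass to total variations. Since $Z_g$ is a function of $x/s$ and $\mathcal G$, this replaces $Z_g$ by $|Z_g|$ in the definition of $\tau$, and it replaces $a$ by $\operatorname{Re}a$. Let $\mathbb P'$ be proportional to $|Z_g|\,\mathbb P$. Under $\mathbb P'$, given $H_k$, the frequencies $P_{k+j}/H_k$ therefore direct a partition with probability function (1), of type $-\infty$ if $\bar c=0$ and of type $1-\operatorname{Re}a$ otherwise. Infinitely many of these frequencies are positive, so (Q1) yields all the assertions. ∎

Let $\Lambda$ be the set of the numbers $\alpha$ obtained from the maximal ideals of $R$. It has at most $r$ elements.

**Proposition 9.** *Almost surely the frequencies sum to one, and $\Pi$ has an index in $\Lambda$ and a diversity. There are real quasi-polynomials $\phi=(\phi_1,\ldots,\phi_m)$, with $\phi_1=\log x$ and $1,x,\phi_1,\ldots,\phi_m$ linearly independent, such that the following holds for every $k$. Given $\mathcal F_k$, the vector $(P_1,\ldots,P_k)$ has a density on the simplex $\{x:\sum x_j=S_k\}$ of the form*

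$$\frac1{M_k(x)}\sum_a\Big(\prod_{j\le k}x_j^{a-1}\Big)\,G_a\Big(\sum_{j\le k}\phi(x_j)\Big).\tag{8}$$

*Here $a$ runs over the values in Proposition 8, and the $G_a$ are random polynomials of degree less than $r$.*

*Proof.* The first assertion describes an event in $\mathcal F_\infty$. If its complement had positive probability, we could condition on it. By (T) the new algebra $R$ would be a quotient of the old one, so the new set $\Lambda$ would be contained in the old. Proposition 8 and (Q3) would then give the event positive conditional probability, which is absurd. In particular there are no singletons, and all $P_j$ are positive.

Next we solve the recursion in (6) within one local factor of $R$. The map

$$\mathcal Tf=\sum_i\frac{t^i}{i!}\,(\partial^if)\big|_{y=u=1}$$

is a homomorphism with $(\mathcal Tf)'=\mathcal T\partial f$, and $\mathcal Ty=\sum_iW_{i+1}t^i/i!$. Put

$$\xi=(1-\bar ct)\,\mathcal Tu,\qquad \eta=(1-\bar ct)^a\,\mathcal Ty.$$

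In the time variable $-\log(1-\bar ct)$ we have the autonomous polynomial system

$$\dot\xi=-\xi+a\,\xi^2\,\mathcal Tc,\qquad \dot\eta=a(\xi-1)\eta,\qquad (\mathcal Tf)^{\textstyle\cdot}=a\,\xi\,\mathcal T(\delta f),$$

where $f$ runs over a basis of the factor. Modulo $\mathfrak m$ the solution is constant: $\xi=\eta=1$ and $\mathcal Tf=\bar f$. Expand it in a basis adapted to the powers of $\mathfrak m$. Each successive layer solves a linear system with constant coefficients, whose free term is a polynomial in the earlier layers. By induction all coordinates are exponential polynomials in the new time. So $\mathcal Ty$ is a quasi-polynomial in $1-\bar ct$.

For large $i$, the $i$th derivative of $(1-\bar ct)^{-\beta}$ at $0$ equals

$$\frac{\bar c^{\,i}}{\Gamma(\beta)}\int_0^\infty x^{i+\beta-1}e^{-x}dx,$$

and this identity can be differentiated in $\beta$. Hence

$$W_{i+1}=\bar c^{\,i}\int_0^\infty x^{i-1}e^{-x}\omega(x)\,dx\quad\text{for large }i,$$

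where $\omega$ is a quasi-polynomial with residue $\bar\omega=x^a/\Gamma(a)\ne0$. By nilpotency, $\log(\omega/\bar\omega)$ is a quasi-polynomial with values in $\mathfrak m$. Choose $\phi$ so that the complex span of $1,x,\phi_1,\ldots,\phi_m$ is invariant under dilations and contains the coordinates of this logarithm for every local factor.

The random measure $\mathbb E[M_k\,1((P_1,\ldots,P_k)/S_k\in\cdot)\mid\mathcal F_k]$ has moments $S_k^{k-n}Z_{w_\lambda}$. The map $f\mapsto Z_f$ factors through $\mathcal B_{n,k}\subset R\,y^ku^{n-k}$, so Lemma 7 applies; the powers of $\bar c$ are absorbed in $\ell_D$. Finally, in each local factor

$$\prod_j\omega(x_j)=\prod_j\bar\omega(x_j)\cdot\exp\sum_j\log\frac{\omega(x_j)}{\bar\omega(x_j)},$$

and the exponential series stops before degree $r$. This gives (8). ∎

**Proposition 10.** *For almost every value $(\alpha,\gamma)$ of the index and diversity, the conditional law of the frequencies is absolutely continuous with respect to $\mathbb Q_{\alpha,\gamma}$.*

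*Proof.* By (T) we may assume that $(\alpha,\gamma)$ is constant. Write $\mathbb Q=\mathbb Q_{\alpha,\gamma}$, and suppose that $\mathbb Q(E)=0<\mathbb P(E)$.

Let $E_k\in\mathcal F_k$ be the event that the section of $E$ in the simplex $\{x_1+\dots+x_k=S_k\}$ has positive Lebesgue measure. Then $\mathbb Q(E_k)=0$ by (Q2), and $\mathbb P(E\setminus E_k)=0$ by (8). So $\limsup E_k$ is a $\mathbb Q$-null event in $\mathcal F_\infty$ of positive $\mathbb P$-probability. Conditioning on it, we may assume that $\mathbb P$ is singular to $\mathbb Q$.

Take $k$ and $\mathbb P'\ll\mathbb P$ from Proposition 8. The index and diversity are fixed, so under $\mathbb P'$, given $H_k$, the sequence $(P_{k+j}/H_k)$ must have law $\mathbb Q_{\alpha,\gamma H_k^{-\alpha}}$. By (8) for $k+1$, the variable $H_k$ has a density. By (8) for $k$, the first $k$ frequencies have a conditional density given $\mathcal F_k$. Comparison with (Q2) shows that $\mathbb P'\ll\mathbb Q$, a contradiction. ∎

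## 6 Main representation

Under $\mathbb Q_{\alpha,\gamma}$ define

$$\zeta(\beta)=\sum_j(P_j^\downarrow)^\beta\quad(\alpha=0),\qquad\qquad \zeta(\beta)=\sum_j\Big[(P_j^\downarrow)^\beta-(\gamma/j)^{\beta/\alpha}\Big]\quad(\alpha>0).$$

For $\alpha>0$ we have $P_j^\downarrow=(\gamma/j)^{1/\alpha}(1+O(j^{-1/2+\varepsilon}))$ almost surely, for every $\varepsilon>0$. This holds for the unconditioned Poisson process, hence by scaling for almost every $\gamma$, and then by (Q2) for every $\gamma$. So in both cases $\zeta$ is analytic in the half-plane $\operatorname{Re}\beta>\alpha/2$. Removing $k$ frequencies eventually shifts the ranks by $k$, and therefore

$$\zeta^{(l)}(\beta)-\sum_{j\le k}P_j^\beta\log^lP_j\quad\text{is }\mathcal F_k\text{-measurable.}\tag{9}$$

**Theorem 11.** *Let $\Pi$ be an exchangeable partition of $\mathbb N$ with infinitely many non-singleton blocks almost surely. Then $\Pi$ has finite memory if and only if there are finite sets $\Lambda\subset[0,1)$ and $\Theta\subset\mathbb C\times\mathbb Z_{\ge0}$, and an integer $N$, such that:*

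1. *almost surely $\Pi$ has an index $\alpha\in\Lambda$ and a diversity $\gamma\in(0,\infty)$;*
2. *for almost every $(\alpha,\gamma)$, the conditional law of the frequencies has a density with respect to $\mathbb Q_{\alpha,\gamma}$ that is a polynomial of degree at most $N$ in the variables*
$$\zeta^{(l)}(\beta),\qquad(\beta,l)\in\Theta,\quad\operatorname{Re}\beta>\alpha/2.$$

*The coefficients may depend on $(\alpha,\gamma)$. If the memory is $r$, one can take $\#\Lambda\le r$ and $N=r-1$.*

*Proof.* Suppose first that 1 and 2 hold. By (9), given $\mathcal F_k$ the density is a polynomial of degree at most $N$ in a fixed finite set of sums $\sum_{j\le k}\theta_j^\beta\log^l\theta_j$, where $\theta_j=P_j/S_k$. Let $f=\sum_\lambda f_\lambda w_\lambda\in\mathcal A_{n,k}$. By (Q2), we have $Z_f=0$ as soon as

$$\int_{\Delta_k}h(\theta)\sum_\lambda f_\lambda\prod_j\theta_j^{\lambda_j-1-\alpha}\,d\theta=0$$

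for all $\alpha\in\Lambda$ and all monomials $h$ of degree at most $N$ in these sums. The number of these linear conditions does not depend on $(n,k)$, so the memory is finite.

Now let $r<\infty$. Condition 1 is part of Proposition 9. Fix a typical $(\alpha,\gamma)$, write $\mathbb Q=\mathbb Q_{\alpha,\gamma}$, and let $F$ be the density from Proposition 10. All further statements refer to $\mathbb Q$.

*Step 1: a random function attached to $F$.* Put $\Sigma_k=\sum_{j\le k}\phi(P_j)\in\mathbb R^m$. Let $\mathcal X$ be the span of the functions $e^{(a-1+\alpha)z_1}G(z)$ on $\mathbb R^m$, with $a$ as in (8) and $G$ a polynomial of degree less than $r$. This space has finite dimension and is invariant under the translations $T_v\colon h\mapsto h(\cdot+v)$. By (8) and (Q2),

$$F=\Psi_k(\Sigma_k)$$

for an element $\Psi_k\in\mathcal X$ determined by $\mathcal F_k$.

For $k\ge m+2$ this element is unique. Indeed, $1,\phi_1',\ldots,\phi_m'$ are independent analytic functions, so the vectors $\phi'(x_j)-\phi'(x_1)$ span $\mathbb R^m$ at some point of the simplex. The image of the simplex under $\Sigma_k$ therefore has nonempty interior.

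By uniqueness, $\Psi=T_{\Sigma_k}\Psi_k$ does not depend on $k\ge m+2$, and $F=\Psi(0)$. The span $\mathcal Y$ of the translates of $\Psi$ is $\mathcal F_k$-measurable for all $k$, hence nonrandom.

*Step 2: resampling small frequencies.* Let

$$s_j=P_{2j-1}+P_{2j},\qquad X_j=P_{2j-1}/s_j,\qquad \mathcal H=\sigma(s_1,s_2,\ldots).$$

By (Q2), given $\mathcal H$ the $X_j$ are independent, with densities proportional to

$$\frac{(x(1-x))^{-\alpha}}{H_{2j}+(1-x)s_j}.$$

Call $j$ *good* if $s_j\le H_{2j}$. For good $j$ the density of $X_j$ is bounded below by a positive constant depending only on $\alpha$. Moreover,

$$\sum_{j\text{ good}}s_j^\alpha=\infty\quad\text{almost surely.}\tag{10}$$

For $\alpha=0$, the ratios $s_j/H_{2j}$ are independent and identically distributed, and are at most one with positive probability. For $\alpha>0$, the full series diverges because $\sum P_j^\alpha=\infty$. The indices that are not good contribute a finite amount, since $H$ at least halves at each of them.

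Let $X_j'$ be conditionally independent copies of the $X_j$, and put

$$\varepsilon_j=\phi(s_jX_j')+\phi(s_j(1-X_j'))-\phi(s_jX_j)-\phi(s_j(1-X_j)).$$

Let $J_n\subset(n,\infty)$ be any $\mathcal H$-measurable finite sets of indices, and set $v_n=\sum_{j\in J_n}\varepsilon_j$. Replacing $X_j$ by $X_j'$ for $j\in J_n$ preserves $\mathbb Q$, leaves $P_1,\ldots,P_{2n}$ unchanged, and turns $\Psi$ into $T_{v_n}\Psi$. Since $\Psi$ is a limit in probability of functions of finitely many frequencies, $T_{v_n}\Psi\to\Psi$ in probability. Translations commute, so

$$T_{v_n}|_{\mathcal Y}\to\mathrm{id}\quad\text{in probability.}\tag{11}$$

*Step 3: $\mathcal Y$ consists of polynomials.* Otherwise $\mathcal Y$, being closed under differentiation, contains $e^{\kappa z_1}$ for some $\kappa\ne0$. Let $J_n$ consist of the first good $j>n$. Then (11) gives

$$\left(\frac{X_j'(1-X_j')}{X_j(1-X_j)}\right)^{\kappa}\to1\quad\text{in probability},$$

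which contradicts the lower bound on the densities.

The operator $v\cdot\nabla$ on $\mathcal Y$ is thus nilpotent, and it equals $\log T_v$, a polynomial in $T_v$. Let $\mathcal L$ be the space of real linear forms on $\mathbb R^m$ that vanish on $\{v:v\cdot\nabla|_{\mathcal Y}=0\}$. The elements of $\mathcal Y$ are polynomials in these forms. By (11), $\ell(v_n)\to0$ in probability for each $\ell\in\mathcal L$.

So the series $\sum_j\ell(\varepsilon_j)$ converges in probability. Given $\mathcal H$ its terms are independent and symmetric. By Lévy's theorem and the three-series theorem,

$$\sum_j\mathbb E\big[1\wedge\ell(\varepsilon_j)^2\mid\mathcal H\big]<\infty\quad\text{almost surely.}\tag{12}$$

*Step 4: the line $\operatorname{Re}\beta=\alpha/2$.* We claim that for $\ell\in\mathcal L$, every nonconstant term $x^\beta\log^lx$ of $\psi=\ell\circ\phi$ has $\operatorname{Re}\beta>\alpha/2$. Suppose that some term violates this, and take $l$ maximal for its $\beta$. On the finite-dimensional span of the dilates of $\psi$ consider the linear map

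$$(\mathcal Dh)(x,x')=h(x')+h(1-x')-h(x)-h(1-x),\qquad x,x'\in[\tfrac13,\tfrac23].$$

If $\mathcal Dh=0$, then $h(x)+h(1-x)$ is constant on $(0,1)$. In that case $h$ is analytic at $0$, so it is an ordinary polynomial and does not contain the chosen term. The coefficient of that term in any $h$ is therefore bounded by a constant times $\|\mathcal Dh\|_2$.

In $\psi(s\,\cdot)$ this coefficient is a fixed nonzero multiple of $s^\beta$. Hence

$$\|\mathcal D\psi(s\,\cdot)\|_2\ge C_1s^{\alpha/2},\qquad 0<s\le1,$$

with $C_1>0$. The $L^2$ and supremum norms are equivalent on the range of $\mathcal D$. So for good $j$ the term in (12) is at least $C_2s_j^\alpha$ with $C_2>0$. This contradicts (10) and proves the claim.

*Step 5: conclusion.* Choose a basis $\ell_1,\ldots,\ell_q$ of $\mathcal L$, and regard $\Psi$ as a polynomial in these coordinates. Let $\zeta_i$ be obtained from $\ell_i\circ\phi$ by dropping the constant term and replacing each $x^\beta\log^lx$ by $\zeta^{(l)}(\beta)$. By (9), $\zeta_i-\ell_i(\Sigma_k)$ is $\mathcal F_k$-measurable. So the polynomial

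$$G=\Psi\big(\,\cdot-(\zeta_1,\ldots,\zeta_q)\big)$$

is $\mathcal F_k$-measurable for all $k$, hence nonrandom. Thus $F=\Psi(0)=G(\zeta_1,\ldots,\zeta_q)$, and $\deg G<r$. All the pairs $(\beta,l)$ occur in $\phi$, which does not depend on $(\alpha,\gamma)$. ∎

By (Q3), under $(*)$ a hidden Markov block count must be asymptotic to a positive random multiple of $n^\alpha$, $0<\alpha<1$, or of $\log n$. No other rate of growth is possible.

## 7 Constrained partitions

Without full symmetry the Markov property is much less restrictive. Fix positive integers $\rho_1,\rho_2,\ldots$, and let $\Pi$ be constrained exchangeable in the sense of [4]. We do not assume $(*)$. Call the $\rho_k$ least elements of $B_k$ its *founders*, and call $B_k$ *complete* once they have all arrived. Let $N_n$ be the number of founders in $[n]$. For $\rho\equiv1$ this is the partially exchangeable case, and $N_n=K_n$.

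By the representation in [4, Section 3], the laws of such partitions correspond to arbitrary random sequences $0=S_0\le S_1\le S_2\le\dots\le1$. Given this sequence, while exactly $k$ blocks are complete, the next element is a founder with probability $H_k=1-S_k$. Let $G_k$ be the distribution of $(S_1,\ldots,S_k)$ under the measure $\prod_{j=1}^{k-1}H_j^{\rho_{j+1}}\,d\mathbb P$. Write $\nu\circledast\sigma$ for the image of $\nu\otimes\sigma$ under multiplication.

**Theorem 12.** *The sequence $(N_n)$ is a Markov chain if and only if there are probability measures $\nu_k$ and finite measures $\sigma_k$ on $[0,1]$ such that each $G_k$ is the image of $\nu_1\otimes\dots\otimes\nu_{k-1}\otimes\sigma_k$ under*

$$(\eta_1,\ldots,\eta_{k-1},s)\mapsto(\eta_j\cdots\eta_{k-1}s)_{j\le k}.$$

*The sequences $(\nu_k,\sigma_k)$ that occur are exactly the solutions of*

$$(1-s)^{\rho_{k+1}}\sigma_k(ds)=(\nu_k\circledast\sigma_{k+1})(ds),\qquad\sigma_1[0,1]=1.\tag{13}$$

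*Proof.* Consider a path of $N$ that ends with $k$ complete blocks and $l<\rho_{k+1}$ further founders. Let $m_j$ be the number of non-founders that arrived while exactly $j$ blocks were complete. The probability of the path is

$$\int(1-S_k)^l\prod_{j\le k}S_j^{m_j}\,dG_k.$$

Under the product form, with $D_j=m_1+\dots+m_j$, this equals

$$\prod_{j<k}\int\eta^{D_j}d\nu_j\cdot\int s^{D_k}(1-s)^l\,d\sigma_k.$$

Since $D_k=n-N_n$, the next transition depends only on $(n,N_n)$.

Conversely, let $N$ be Markov. Paths with $l=0$ and $\sum m_j=D$ end at the same point. So if a homogeneous polynomial $f(S_1,\ldots,S_k)$ of degree $D$ has $\int f\,dG_k=0$, then

$$\int fS_k^i\,dG_k=\int fS_k^iS_{k+1}^j\,dG_{k+1}=0\quad\text{for all }i,j\ge0.$$

When $G_k(S_k>0)>0$, any $f$ can be centred by subtracting a multiple of $S_k^D$. It follows that on $\{S_k>0\}$ the vector $(S_1,\ldots,S_k)/S_k$ has one fixed conditional law $\pi_k$, both given $S_k$ under $G_k$ and given $(S_k,S_{k+1})$ under $G_{k+1}$. Let $\sigma_k$ be the last marginal of $G_k$. Let $\nu_k$ be the $k$th marginal of $\pi_{k+1}$, or the unit mass at $0$ if $\pi_{k+1}$ is undefined. Induction on $k$ gives the product form. Computing the law of $S_k$ under $G_{k+1}$ in two ways gives (13).

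Finally, take a solution of (13). Let $(S_k)$ be the Markov chain with initial law $\sigma_1$ whose $k$th kernel is the conditional law of $s$ given $\eta s$ under $\nu_k\otimes\sigma_{k+1}$. Where this is undefined, the chain stays put. The chain is nondecreasing, and (13) gives the product form by induction. ∎

The product form is a version of the neutrality to the left that Griffiths and Spanò [6] found in Gibbs partitions, where the $\nu_k$ are beta laws or, for type $-\infty$, point masses. Here they are far more general. For instance, choose any $\nu_1,\ldots,\nu_{k-1}$, the last supported away from $1$. Let $\sigma_k$ be a point mass at $1$, solve (13) backwards and normalise. The result is a partition with $k$ blocks for which $N$ is Markov.

## 8 Example: a marked species

Return to the Dirichlet process of Section 1. Under $\mathbb Q_{0,\gamma}$ the mean number of frequencies in $dx$ is $\gamma x^{-1}(1-x)^{\gamma-1}dx$. By (Q2), deleting such a frequency and rescaling leaves the law $\mathbb Q_{0,\gamma}$. Reweighting by $\zeta(b)=\sum_jP_j^b$ therefore produces one frequency with the beta$(b,\gamma)$ law, next to a rescaled independent Ewens sequence. This is the partition from the introduction. So its density is proportional to $\zeta(b)$, and every real exponent $b>0$ arises from a chain with two hidden states.

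For $\alpha>0$, Theorem 11 also gives examples in which the power sum diverges. Let $\Gamma_j$ be the points of a unit Poisson process, and let $P_j^\downarrow=(\gamma/\Gamma_j)^{1/\alpha}$, with $\gamma$ the normalising variable. Then

$$\zeta(\beta)=\gamma^{\beta/\alpha}\sum_j\big(\Gamma_j^{-\beta/\alpha}-j^{-\beta/\alpha}\big).$$

On the event $\{1\le\gamma\le2\}$ we have $\Gamma_1\ge1$, and the $j$th term has $L^2$ norm $O(j^{-\operatorname{Re}\beta/\alpha-1/2})$. Hence $|\zeta(\beta)|^2\,1(1\le\gamma\le2)$ is integrable whenever $\operatorname{Re}\beta>\alpha/2$. After normalisation it defines a partition of finite memory, for exponents arbitrarily close to that line.
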